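# Bandits with Monotone Actions in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on $[0,1]^d$ in which no coordinate of the action may ever decrease, as in markdown pricing or irreversible investment. Earlier regret bounds cover one decision variable, or separable objectives that are smooth and curved. We determine the minimax rates for several interacting variables under a supermodular reward. Our first algorithm, *Leave-One-Out Climbing* (LOOC), has regret $\tilde O(T^{3/4})$ for Lipschitz unimodal rewards, $\tilde O(T^{5/7})$ for smooth unimodal rewards, and $\tilde O(T^{2/3})$ for smooth concave rewards, in every fixed dimension. All three exponents are optimal. For smooth, strongly concave rewards, a second algorithm, *Pessimistic Staircase Ascent* (PSA), has regret $\tilde O(d^{3/2}\sqrt T)$. We prove that this is optimal in both $d$ and $T$, so monotonicity costs a factor $\sqrt d$. Finally, without supermodularity the regret is linear already in dimension two, even for smooth, strongly concave rewards.

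## 1 Introduction

Many decisions that are tuned by experiment cannot be taken back. A retailer running a clearance sale may deepen a discount but not withdraw it. A firm can add capacity but cannot recover what it has spent. A learner in such a system has to pass the optimum in order to recognize it, and then pays for the overshoot in every remaining round. For a single decision, Chen (2021) and Jia et al. (2021) showed that the minimax regret is $\tilde\Theta(T^{3/4})$ when the reward is Lipschitz and unimodal.

Most applications involve several decisions that interact, and this creates two difficulties. First, progress may require moving several coordinates together. For the reward $\min(x_1,x_2)-(x_1+x_2)/4$, no single coordinate improves on the origin. Second, a coordinate that looked finished may become worth raising after the others have moved. It must therefore be tested again and again, and each test adds to its overshoot. To our knowledge, no sublinear regret bound was known for nonparametric rewards with such interactions.

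We settle this problem for supermodular rewards, the standard model of complementary decisions, and show that this assumption cannot be dropped.

| Reward | Known for $d=1$ | This paper, any $d$ |
|---|---|---|
| Lipschitz, unimodal | $T^{3/4}$ | $\tilde\Theta_d(T^{3/4})$ |
| Smooth, unimodal | $T^{5/7}$ | $\tilde\Theta_d(T^{5/7})$ |
| Smooth, concave | between $\sqrt T$ and $T^{5/7}$ | $\tilde\Theta_d(T^{2/3})$ |
| Smooth, strongly concave | $\sqrt T$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |

The upper bounds in the first three rows carry a factor $(2d)^{O(d)}$, which we do not claim is optimal. The last row treats the condition number as a constant.

### 1.1 Bandit Problem with Monotone Actions

**Bandit feedback.** The action set is $\mathcal X=[0,1]^d$, and the horizon $T\ge3$ is known. In round $t$ the learner plays $x_t\in\mathcal X$ and observes the single number $y_t=f(x_t)+\xi_t$, where $f$ is unknown.

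**Monotonicity constraint.** Every realized sequence of actions must satisfy
$$x_1\le x_2\le\dots\le x_T\qquad\text{coordinate-wise}.\tag{1}$$
A policy with this property is called *monotone*.

**Regret.** Let $x_\star$ maximize $f$ over $\mathcal X$, and let $G(x)=f(x_\star)-f(x)$. The regret is $R(T)=\sum_{t\le T}G(x_t)$.

### 1.2 Previous work

**Concave bandits.** Without (1), concave rewards admit regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ (Agarwal et al., 2013). For smooth, strongly concave rewards whose optimum lies well inside the action set, the rate is $\tilde\Theta(d\sqrt T)$ (Shamir, 2013; Ito, 2020).

**One monotone decision.** Besides the $T^{3/4}$ rate, Chen (2021) shows that Lipschitz continuity alone leads to linear regret. Jia et al. (2021) also obtain the exponent $5/7$ under a bound on the second derivative, and Jia et al. (2022) treat parametric families. The base case of LOOC is a variant of their one-dimensional rule, which advances until the reward visibly drops.

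**Several monotone decisions.** Gupta and Kamble (2021) proposed monotonicity as a notion of fairness over time. The closest work is that of Salem et al. (2021), who consider one decision for each of several groups under an envy-freeness constraint that includes (1). They obtain regret $\tilde O(\sqrt T)$ for separable, smooth, convex losses satisfying a Polyak–Łojasiewicz inequality. We go beyond this in three respects:

1. Our rewards need not be separable.
2. We find the optimal rates when curvature, smoothness and concavity are removed.
3. In the strongly concave case, we find the optimal dependence on $d$ under scalar feedback.

### 1.3 Model Assumptions

**Notation.** The symbols $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum, $\mathbf 1$ is the all-ones vector, and $[x,x']=\{z:x\le z\le x'\}$. We fix $p\in(0,1)$ and set $\ell=\log(2T/p)$. We write $C_d$ for quantities bounded by $(2d)^{O(d)}$.

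**Assumption 1.** Given the past and $x_t$, the noise $\xi_t$ is zero-mean and $1$-sub-Gaussian.

**Assumption 2.** On $\mathcal X$, $|f(x)-f(z)|\le\|x-z\|_1$. Moreover $f$ is unimodal (quasi-concave): on every segment, $f$ is at least the smaller of its values at the two ends.

**Assumption 3.** $f$ is supermodular: $f(x\vee z)+f(x\wedge z)\ge f(x)+f(z)$ for all $x,z\in\mathcal X$.

These three assumptions hold throughout. For twice differentiable $f$, Assumption 3 says that $\partial_i\partial_jf\ge0$ for $i\ne j$. It is automatic for $d=1$ and for separable rewards. It also holds for the revenue from substitutable products with linear demand, viewed as a function of the discounts.

We call $f$ *smooth* if it satisfies the following in addition.

**Assumption 4.** $f$ extends to a function on $\mathbb R^d$ whose gradient is $1$-Lipschitz in the Euclidean norm and whose global maximum is attained at $x_\star$.

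## 2 Leave-One-Out Climbing (LOOC) Algorithm

LOOC optimizes a set of coordinates by freezing each of them in turn and optimizing the others recursively. It repeats this cycle until the reward has clearly fallen below its best earlier level. We describe it for a generic objective $F$, which is either $f$ or $f$ minus a known linear function.

Let
$$\Gamma_k=4\cdot6^k\,k!,\qquad c_k=\Gamma_k\alpha .$$

**Algorithm 1: LOOC**

```
Input: current point x, accuracy α, largest step h
Measure x, call Climb({1,…,d}), and play the final x from then on.

Climb(S):                        (x is global; m, s, b are local)
  m ← F̂(x)
  if S = {i}:                    (a scan)
      s ← α
      while x_i < 1 and F̂(x) ≥ m − 4α:
          x_i ← min(1, x_i + s);  measure x
          m ← max(m, F̂(x));  s ← min(2s, h)
  else, with k = |S|:
      repeat:                    (a cycle)
          for each j in S:  Climb(S \ {j});  b_j ← F̂(x)
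          b ← max_j b_j
          if b < m − k·c_{k−1} − 2α:  return      (drop test)
          if x_i = 1 for all i in S:  return
          m ← max(m, b)
```

### 2.1 Algorithm description

#### 2.1.1 Measurements

To *measure* a point with accuracy $\alpha$, the learner plays it $\lceil2\ell/\alpha^2\rceil$ times and averages the observations. This gives an estimate $\hat F(x)$.

Each measurement has error larger than $\alpha$ with conditional probability at most $2e^{-\ell}=p/T$. Hence, with probability at least $1-p$, every measurement completed by round $T$ meets its accuracy. We call this event $\mathcal E$. If the horizon interrupts an algorithm, we analyze its continuation with exact values, of which the actual run is a prefix. Constraint (1) holds whether or not $\mathcal E$ occurs.

#### 2.1.2 The cost of a move

Once the learner is at $x$, a target $z$ may be out of reach, but $x\vee z$ is still available. The next lemma bounds how much of its value a move can destroy. It is an approximate form of a classical lattice argument (Topkis, 1978).

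**Lemma 2.1.** *Let $F$ be supermodular, let $x\le x'$, and suppose $F(x')\ge\max_{[x,x']}F-c$. Then $F(x'\vee z)\ge F(x\vee z)-c$ for every $z\in\mathcal X$.*

A call $\mathrm{Climb}(S)$ that starts at $x$ stays in the face
$$\mathcal F_S(x)=\{z\in\mathcal X:\ z\ge x,\ z_j=x_j\text{ for all }j\notin S\}.$$

## 3 Regret Analysis

Suppose LOOC measures for $\tau$ rounds and then stays at $\bar x$. Then
$$R(T)\le\underbrace{T\,G(\bar x)}_{\text{Term I}}+\underbrace{\sum_{t\le\min(\tau,T)}G(x_t)}_{\text{Term II}}.\tag{2}$$

In the next two theorems, $F$ is supermodular, unimodal and $2$-Lipschitz for $\|\cdot\|_1$, and $\alpha\in(0,1]$. We use one of two modes. The *Lipschitz mode* has $h=\alpha$. The *smooth mode* has $h=\sqrt\alpha$ and requires $\nabla F$ to be $1$-Lipschitz.

The first theorem controls Term I.

**Theorem 3.1.** *On $\mathcal E$, every call $\mathrm{Climb}(S)$ with $|S|=k$, started at a point $x^0$, terminates and has the following properties.*

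*(i) If the call visits $u$ and later $v$, then $F(v)\ge F(u)-c_k$.*

*(ii) Its final point $\bar x$ satisfies $F(\bar x)\ge\max_{\mathcal F_S(x^0)}F-c_k$.*

A call may make a very large number of subcalls, each of which overshoots. These errors do not accumulate, for the following reason. As long as the current point is below the maximizer, nothing has been lost for good. As soon as one coordinate $j$ has passed the maximizer, the next subcall that freezes $j$ nearly solves the whole problem. So only $O(k)$ subcalls do damage before a good point is found. The same reasoning, applied to points on a segment leading to the maximizer, shows that the drop test cannot fire too early.

The second theorem controls Term II.

**Theorem 3.2.** *On $\mathcal E$, LOOC measures for $O(d\ell\alpha^{-3})$ rounds in the Lipschitz mode, and for $O\big(d\,\Gamma_d\,\ell\,\alpha^{-5/2}\log(2/\alpha)\big)$ rounds in the smooth mode.*

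Run LOOC from the origin with $F=f$. Then Term I is at most $\Gamma_d\alpha T$. Since $G\le d$, Term II is at most $d\tau$. Substituting in (2) gives our first regret bounds.

**Theorem 3.3.** *With probability at least $1-p$:*

*(a) LOOC in the Lipschitz mode with $\alpha=T^{-1/4}$ has $R(T)\le C_d\,\ell\,T^{3/4}$.*

*(b) If $f$ is smooth, LOOC in the smooth mode with $\alpha=T^{-2/7}$ has $R(T)\le C_d\,\ell^2\,T^{5/7}$.*

### 3.1 Smooth Concave Rewards

For concave $f$, the learner can use coarser measurements while far from the optimum. To keep them from causing a large overshoot, we charge a price $\lambda$ for movement and lower it gradually. Let
$$\eta=T^{-1/6},\qquad\rho=2\Gamma_d\,\eta\,\lceil\log_2T\rceil .$$

*Tilted LOOC* starts at the origin and runs the following stages in the smooth mode. Each stage begins where the previous one ended.

1. For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge2\rho$, run LOOC on $F_\lambda(x)=f(x)-\lambda\mathbf 1^\top x$ with $\alpha=\eta\lambda$.
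2. Run LOOC on $f$ with $\alpha=\eta^2$, and stay at its final point.

**Theorem 3.4.** *If $f$ is smooth and concave, Tilted LOOC has $R(T)\le C_d\,\ell^3\,T^{2/3}$ with probability at least $1-p$.*

### 3.2 Additional Envy Constraints

Given slacks $s_{ij}\ge0$, let
$$\mathcal P=\{x\in\mathcal X:\ x_i\ge x_j-s_{ij}\text{ for all }i,j\}.$$
Along a monotone sequence in $\mathcal P$, the decision for group $i$ is never more than $s_{ij}$ below any present or past decision for group $j$. This is the type of constraint studied by Salem et al. (2021). We can meet it without separability, smoothness or curvature.

**Corollary 3.5.** *If $f$ is concave, there is a monotone policy that plays only in $\mathcal P$ and, with probability at least $1-p$, has regret at most $C_d\,\ell\,T^{3/4}$ against the best point of $\mathcal P$.*

## 4 Strongly Concave Rewards

Now let $f$ be smooth and $\mu$-strongly concave, with $\mu\in(0,1]$ known. In this case the recursion can be avoided. PSA estimates slopes along a short staircase, and then moves each coordinate by a lower confidence bound on its slope.

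Differences along a chain are a standard tool in submodular optimization; see, e.g., Hazan and Kale (2012). Combining small perturbations of a trusted action with moves certified by a confidence bound is a device from stage-wise conservative bandits (Khezeli and Bitar, 2020; Moradipari et al., 2020). Here the perturbations are permanent, so their accumulated effect must also be bounded.

In this section and in Appendix F, set
$$K=\Big\lceil\frac{8\log T}{\mu}\Big\rceil,\quad\rho=\Big(\frac{dK^3\ell}{\mu^2T}\Big)^{1/4},\quad\delta=\frac{\rho}{2K},\quad r_k=\Big(1-\frac\mu8\Big)^k,\quad e_k=\frac{\mu r_k}{16}.$$

**Algorithm 2: PSA**

```
x ← 0
for k = 0, 1, 2, … as long as r_k ≥ ρ:            (epoch k)
    I ← {i : x_i ≤ 1 − δ}
    measure x with accuracy δ·e_k/2
    for each i in I:
        x_i ← x_i + δ;  measure x with the same accuracy
        ĝ_i ← (new measurement − previous measurement)/δ
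    for each i in I:
        x_i ← min(1, x_i + max(0, ĝ_i − e_k − δ))
play x from then on
```

**Theorem 4.1.** *With probability at least $1-p$, PSA has $R(T)=O\big(\mu^{-5/2}\ell^2\,d^{3/2}\sqrt T\big)$.*

## 5 Lower Bounds

In this section the noise is standard Gaussian and policies may be randomized. We first show that the exponents of Section 3 are optimal. The first two are the known one-dimensional rates, which our argument covers at no extra cost.

**Theorem 5.1.** *For every $d$, the worst-case expected regret of a monotone policy is $\Omega(T^{3/4})$ over concave rewards, $\Omega(T^{5/7})$ over smooth unimodal rewards, and $\Omega(T^{2/3})$ over smooth concave rewards.*

Next, the dependence on $d$ in Theorem 4.1 is optimal, even for separable quadratics.

**Theorem 5.2.** *Let $d\ge2$ and $T\ge100\,d\log T$. For every monotone policy there is a $\theta\in\mathcal X$ such that, for the reward $f_\theta(x)=\langle\theta,x\rangle-\frac12\|x\|_2^2$,*
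$$\mathbb E\,R(T)\ge\frac1{40}\,d^{3/2}\sqrt{T/\log T}.$$

The proof uses a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010). The new ingredient is that a monotone path is a poor experimental design: its Gram matrix is small on a subspace of at least half the dimension.

**Lemma 5.3.** *Let $d\ge2$, $x_1\le\dots\le x_T$ and $\theta\in\mathbb R^d$. There is an orthogonal projection $\Pi$ of rank at least $d/2$ such that*
$$\sum_t\|\Pi x_t\|_2^2\le\frac{32\log T}{d}\sum_t\|x_t-\theta\|_2^2 .$$

Finally, Assumption 3 cannot be removed.

**Theorem 5.4.** *For $d=2$ there are two $\frac1{11}$-strongly concave rewards, satisfying Assumptions 2 and 4, such that every monotone policy has expected regret $\Omega(T)$ on one of them. This holds even without noise.*

## 6 Conclusion

For supermodular rewards, irreversible decisions can be learned in any fixed dimension at the same rate in $T$ as in dimension one. The optimal exponents are $3/4$, $5/7$, $2/3$ and $1/2$, depending on the regularity of the reward. In the strongly concave case, irreversibility costs a factor $\sqrt d$, up to logarithms. We leave open whether the factor $C_d$ in the other three cases can be made polynomial.

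## A Proof of Lemma 2.1

Let $w=x\vee z$. Then $x'\vee w=x'\vee z$ and $x'\wedge w\in[x,x']$. By supermodularity,
$$F(x'\vee z)-F(w)\ge F(x')-F(x'\wedge w)\ge-c.\qquad\blacksquare$$

## B Proof of Theorem 3.1

**Termination.** Each step raises a coordinate by at least $\alpha$ or brings it to $1$, so there are finitely many steps. By induction on $|S|$, every scan and every cycle takes a step unless all its coordinates already equal $1$. In that case the call returns. Hence every call terminates.

We prove (i) and (ii) by induction on $k$.

### B.1 Scans

Every visited point $v$ other than the last passes the loop condition. Hence $F(v)\ge F(u)-6\alpha$ for all points $u$ visited earlier in the scan.

Now consider the last step, of length $s$. If $s\le\alpha$, it loses at most $2\alpha$. Otherwise we are in the smooth mode, and there is a previous step of length $s'\in[s/2,h]$ with average slope at least $-6\alpha/s'$. The average slopes of the two steps differ by at most $(s+s')/2\le h$. So the last step loses at most
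$$s\,(6\alpha/s'+h)\le12\alpha+h^2=13\alpha .$$
This proves (i) with constant $19\alpha$.

Suppose the scan stops at $\bar x$ with $\bar x_i<1$. Then
$$F(\bar x)<F(u)-2\alpha\quad\text{for some earlier point }u\text{ of the scan}.\tag{3}$$
By unimodality, no point beyond $\bar x$ on the line is better than $\bar x$. So, however the scan stops, the maximum over the face is attained on the traversed segment.

A maximizer on this segment is within $h/2$ of a visited point, and that point is within $\alpha$ of the maximum. In the Lipschitz mode this follows from the Lipschitz bound. In the smooth mode, a maximizer that was not visited is interior to the segment and has zero slope. Combining this with (i) gives (ii) with constant $20\alpha\le c_1$.

### B.2 Cycles

Let $k\ge2$ and $c=c_{k-1}$, so that $c\ge24\alpha$ and $c_k=6kc$. We call the final points of the subcalls *checkpoints*.

**Proof of (i).** Let $u$ lie in cycle $n$ and $v$ in cycle $N\ge n$. By the induction hypothesis, any part of one subcall loses at most $c$. If $N\le n+1$, at most $2k$ subcalls are involved, so $F(v)\ge F(u)-2kc$.

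Suppose $N\ge n+2$. The checkpoint $u'$ that ends the subcall containing $u$ has $F(u')\ge F(u)-c$. When cycle $N-1$ was tested we had $m\ge\hat F(u')$, and the test did not fire. So cycle $N-1$ has a checkpoint of value at least $F(u')-kc-4\alpha$. At most $2k-1$ subcalls lead from there to $v$. In all cases, therefore,
$$F(v)\ge F(u)-3kc-4\alpha\ge F(u)-4kc.\tag{4}$$

**Proof of (ii).** Write $\mathcal F=\mathcal F_S(x^0)$, and let $z^*$ maximize $F$ on $\mathcal F$. By the induction hypothesis, each subcall satisfies the condition of Lemma 2.1. Hence, with $x$ denoting the current point,
$$\text{for every fixed }z,\text{ a subcall lowers }F(x\vee z)\text{ by at most }c.\tag{5}$$

*Claim 1. Suppose a cycle starts at $u$, and $z\in\mathcal F$ has $z_j\le u_j$ for some $j\in S$. Then the cycle has a checkpoint of value at least $F(u\vee z)-kc$.*

Let $x$ be the point at which the subcall $\mathrm{Climb}(S\setminus\{j\})$ starts. By (5), $F(x\vee z)\ge F(u\vee z)-(k-1)c$. Since $z_j\le u_j\le x_j$, the point $x\vee z$ belongs to $\mathcal F_{S\setminus\{j\}}(x)$. So this subcall ends at a value of at least $F(x\vee z)-c$, which proves the claim.

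*Claim 2. If a cycle starts at $u\le z^*$, its drop test does not fire.*

At the time of the test, $m=\hat F(v)$ for some $v\in\mathcal F$ with $v\le u$. Let $z$ be the first point on the segment from $v$ to $z^*$ that satisfies $z\ge u$. Then $z_j=u_j$ for some $j\in S$. Indeed, if $z=v$ then $z=u$, and otherwise this follows because $z$ is the first such point.

By unimodality, $F(z)\ge\min\{F(v),F(z^*)\}=F(v)\ge m-\alpha$. Since $u\vee z=z$, Claim 1 gives $b\ge m-kc-2\alpha$. This proves the claim.

Now take the last cycle that starts at a point $u\le z^*$. One exists, because $x^0\le z^*$. By (5), its final point $u'$ satisfies $F(u'\vee z^*)\ge F(z^*)-kc$. By Claim 2, there are two possibilities.

- All coordinates of $u'$ in $S$ equal $1$. Then $u'=u'\vee z^*$, so $F(u')\ge F(z^*)-kc$.
- Another cycle starts at $u'$. Then $u'\not\le z^*$, so $z^*_j<u'_j$ for some $j\in S$. By Claim 1, that cycle has a checkpoint of value at least $F(z^*)-2kc$.

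In both cases the call visits a point of value at least $F(z^*)-2kc$. By (4), it ends at a value of at least $F(z^*)-6kc$. $\blacksquare$

## C Proof of Theorem 3.2

Each measurement takes $O(\ell/\alpha^2)$ rounds, so it suffices to count steps. In the Lipschitz mode there are at most $d(1/\alpha+1)$ steps.

In the smooth mode, ignore scans that do not move. At most $d/h$ scans travel a distance of $h$ or more, and at most $d$ scans bring a coordinate to $1$. Call the remaining scans *short*.

A short scan satisfies (3), so the slope is negative somewhere on its segment. The segment has length less than $h$, so the slope is at most $h$ everywhere on it. Thus the value $F(u)$ in (3) exceeds the initial value by at most $h^2=\alpha$. It follows that a short scan lowers $F$ by more than $\alpha$. By Theorem 3.1(i), at most $\Gamma_d$ short scans occur in a row.

Hence there are $O(d\,\Gamma_d/h)$ scans. Each has at most $\log_2(1/h)+2$ steps shorter than $h$, and there are at most $d/h$ steps of length $h$ in total. This gives $O\big(d\,\Gamma_d\,h^{-1}\log(2/h)\big)$ steps. $\blacksquare$

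## D Proof of Theorem 3.4

Write $\Gamma=\Gamma_d$. Each $F_\lambda$ is concave, supermodular and $2$-Lipschitz, with a $1$-Lipschitz gradient. So Theorems 3.1 and 3.2 apply to every stage on $\mathcal E$. Since $\rho\ge\eta$, there are at most $\lceil\log_2T\rceil$ tilted stages.

**Bounding Term I.** Let $o(x)=\mathbf 1^\top(x\vee x_\star-x_\star)$ be the total overshoot. By Assumption 4, $G(x\vee x_\star)\le o(x)^2/2$.

Suppose stage $\lambda$ moves from $x$ to $x'$. Theorem 3.1(ii) and Lemma 2.1 give $F_\lambda(x'\vee x_\star)\ge F_\lambda(x\vee x_\star)-\Gamma\eta\lambda$. Using $f(x'\vee x_\star)\le f(x_\star)$ and rearranging,
$$o(x')\le o(x)+\Gamma\eta+\frac{o(x)^2}{2\lambda}.$$
Over all tilted stages, the terms $\Gamma\eta$ sum to at most $\rho/2$, and $\sum_\lambda1/\lambda\le1/\rho$. Since $o(0)=0$, induction shows that $o\le\rho$ after every tilted stage. Theorem 3.1(ii), applied to the final stage, now gives
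$$G(\bar x)\le\rho^2/2+\Gamma\eta^2\le C_d\ell^2\eta^2 .$$

**Bounding Term II.** In stage $\lambda$ we have $\rho\le\lambda/2\le1/2$ and $\Gamma\eta\le1/4$. Comparing $x'$ with $x\vee x_\star$ in Theorem 3.1(ii),
$$G(x')\le\rho^2/2+d\lambda+\Gamma\eta\lambda\le2d\lambda .$$
Hence stage $\lambda$ starts with a gap of at most $4d\lambda$. This includes the first stage, because $G\le d$.

By Theorem 3.1(i), $F_\lambda$ never falls more than $\Gamma\eta\lambda$ below its value at the start of the stage. The same holds for $f$, because $\mathbf 1^\top x$ only grows. So $G\le5d\lambda$ throughout the stage. By Theorem 3.2 and $\lambda\ge\eta$, the regret of the stage is at most
$$C_d\ell^2\,\lambda\,(\eta\lambda)^{-5/2}\le C_d\ell^2\eta^{-4}.$$

The last tilted stage has $\lambda<4\rho$, so the final stage starts with $G\le8d\rho$. If there is no tilted stage, this holds because $2\rho>1$. The gap therefore stays below $9d\rho$ during the final stage, whose regret is at most $C_d\ell^2\rho\,\eta^{-5}\le C_d\ell^3\eta^{-4}$.

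Summing, $R(T)\le C_d\ell^3(\eta^{-4}+\eta^2T)$. Substituting $\eta=T^{-1/6}$ completes the proof. $\blacksquare$

## E Proof of Corollary 3.5

The set $\mathcal P$ is compact and convex, is closed under $\vee$ and $\wedge$, and contains $\mathbf 1$. So each $u\in\mathcal X$ has a least point $\pi(u)\in\mathcal P$ above it, and $\pi$ preserves order. Since $f(x)-\mathbf 1^\top x$ is non-increasing in each coordinate,
$$\tilde f(u):=\max_{x\in\mathcal P,\ x\ge u}\big\{f(x)-\mathbf 1^\top(x-u)\big\}=f(\pi(u))-\mathbf 1^\top(\pi(u)-u).$$

The function $\tilde f$ has the following properties.

- It is concave, as a partial maximum of a concave function over a convex set.
- It is supermodular. To see this, use $\pi(u)\vee\pi(v)$ and $\pi(u)\wedge\pi(v)$ as candidates at $u\vee v$ and $u\wedge v$.
- It is $2d$-Lipschitz. If one coordinate of $u$ rises by $t$, each coordinate of $\pi(u)$ rises by at most $t$, because $(\pi(u)+t\mathbf 1)\wedge\mathbf 1\in\mathcal P$.

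Run LOOC on $\tilde f/(2d)$, and play $\pi(u)$ whenever it requests $u$. The observed reward yields an observation of $\tilde f(u)/(2d)$ that satisfies Assumption 1. Since $\max_{\mathcal X}\tilde f=\max_{\mathcal P}f$ and $f(\pi(u))\ge\tilde f(u)$, Theorem 3.3(a) gives the claim. $\blacksquare$

## F Proof of Theorem 4.1

We work on $\mathcal E$ and use two facts.

First, by supermodularity, $\partial_if$ is non-decreasing in all coordinates other than $i$. Together with smoothness, this gives
$$\partial_if(v)\ge\partial_if(u)-(v_i-u_i)\qquad\text{for }u\le v\text{ in }\mathcal X.\tag{6}$$

Second, Assumption 4 implies $\|\nabla f\|_2^2\le2G$, and hence $G(v)\le\big(\sqrt{G(u)}+\|v-u\|_2/\sqrt2\big)^2$. So $\phi=\sqrt{2G/d}$ is $1$-Lipschitz for $\|\cdot\|_\infty$. In particular, $\phi\le1$ on $\mathcal X$.

Since $\rho\ge1/T$, every executed epoch has $k\le K$. Fix such an epoch and write $r=r_k$ and $e=e_k$. Note that $K\delta\le r/2$ and $\delta\le\mu r/8$. Let $x$ be the initial point of the epoch, $w$ the top of its staircase, and $x^+$ its final point.

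For $i\in I$, the true difference quotient $g_i$ equals $\partial_if$ at some point of $[x,w]$. By (6) and the accuracy of the measurements,
$$g_i\ge\partial_if(x)-\delta,\qquad\partial_if(w)\ge g_i-\delta,\qquad|\hat g_i-g_i|\le e.\tag{7}$$

**Overshoot.** If $x_i^+>w_i$, then (7) gives $x_i^+-w_i\le\partial_if(w)$. By (6), $\partial_if\ge0$ on $[w,x^+]$ for every such $i$. Therefore
$$f(x^+)=\max_{[w,x^+]}f.\tag{8}$$
Lemma 2.1 with $c=0$ yields
$$\phi(x^+\vee x_\star)\le\phi(w\vee x_\star)\le\phi(x\vee x_\star)+\delta .$$
By induction over the epochs, $\phi(x\vee x_\star)\le k\delta\le r/2$.

**Progress.** We show by induction that epoch $k$ starts with $\phi(x)\le r_k$. This holds for $k=0$.

Let $v=x\vee x_\star-x$ and $s_i=\min\{(\partial_if(x))_+,\,1-x_i\}$. The vector $s$ maximizes $\langle\nabla f(x),s\rangle-\frac12\|s\|_2^2$ over the box $[0,\mathbf 1-x]$, and this box contains $\mu v$. By smoothness and then strong concavity,
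$$f(x+s)-f(x)\ge\mu\Big(\langle\nabla f(x),v\rangle-\frac\mu2\|v\|_2^2\Big)\ge\mu\big(f(x\vee x_\star)-f(x)\big).$$
Hence $\phi(x+s)^2\le(1-\mu)r^2+\mu r^2/4$, which gives $\phi(x+s)\le(1-3\mu/8)r$.

For every $i$ we have
$$w_i\le x_i+s_i+\delta\qquad\text{and}\qquad x_i^+\ge x_i+s_i-2e-\delta .$$
For $i\in I$, the second inequality follows from (7). For $i\notin I$, it follows from $s_i<\delta$. So some point of $[w,x^+]$ is within $2e+\delta$ of $x+s$ in $\|\cdot\|_\infty$. By (8),
$$\phi(x^+)\le(1-3\mu/8)r+2e+\delta\le(1-\mu/8)r=r_{k+1}.$$

**Regret.** Every point played in epoch $k$ has $G\le\frac d2(r+\delta)^2\le dr^2$. The epoch makes at most $d+1$ measurements, each lasting
$$O\Big(\frac{\ell}{\delta^2e^2}\Big)=O\Big(\frac{\ell K^2}{\mu^2\rho^2r^2}\Big)$$
rounds. When the loop ends we have $\phi<\rho$. Therefore
$$R(T)=O\Big(\frac{d^2K^3\ell}{\mu^2\rho^2}+d\rho^2T\Big)=O\Big(\frac{d^{3/2}\sqrt{K^3\ell\,T}}{\mu}\Big).$$
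Since $K=O(\ell/\mu)$, the theorem follows. $\blacksquare$

## G Proof of Theorem 5.1

We use rewards that depend only on the first coordinate, which we write as $x$. Such rewards are supermodular. For an integer $J\ge1$, let $h=1/(2J)$, $u_j=(j-1)h$ and $I_j=(u_j,u_j+h]$.

Suppose that rewards $f_0,\dots,f_J$ satisfy the following for each $j\ge1$:

- On $[0,\frac12]$, $f_0$ is at least $\gamma$ below its maximum.
- We have $f_j=f_0$ on $[0,u_j]$, and $|f_j-f_0|\le4\varepsilon$ on $I_j$.
- On $(u_j+h,1]$, $f_j$ is at least $\varepsilon$ below its maximum.

We claim that the largest expected regret $\bar R$ over these rewards satisfies
$$\bar R\ge\min\Big\{\frac{\gamma T}{8},\ \frac{\gamma J}{64\varepsilon^2},\ \frac{\varepsilon T}{4}\Big\}.\tag{9}$$

Assume that $\bar R$ is below the first two terms. Under $f_0$, some interval $I_j$ is played at most $\bar R/(\gamma J)$ times in expectation. Let $A$ be the event that the action exceeds $u_j+h$ by round $\lceil T/2\rceil$. Then $\mathbb P_0(A^c)\le2\bar R/(\gamma T)\le\frac14$.

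The event $A$ is determined by the learner's randomness and by the observations made before the action exceeds $u_j+h$. By the chain rule, the relative entropy between the laws of these data under $f_0$ and $f_j$ is at most $8\varepsilon^2\bar R/(\gamma J)\le\frac18$. Pinsker's inequality gives $\mathbb P_j(A)\ge\frac12$. On $A$, constraint (1) forces regret at least $\varepsilon T/2$ under $f_j$. This proves (9).

The following choices satisfy the three conditions.

| Class | $f_0(x)$ | $f_j(x)$ | $\gamma$ | $\varepsilon$ |
|---|---|---|---|---|
| Concave | $x$ | $x-2(x-u_j)_+$ | $\frac12$ | $h$ |
| Smooth, unimodal | $\frac{1}{2\pi^2}\sin^2\big(\pi(x-\frac12)_+\big)$ | $-\frac12(x-u_j)_+^2$ | $\frac1{2\pi^2}$ | $\frac{h^2}2$ |
| Smooth, concave | $\frac{hx}2-\frac12(x-\frac34)_+^2$ | $\frac{hx}2-\frac12(x-u_j)_+^2$ | $\frac h8$ | $\frac{h^2}8$ |

Taking $J=\lceil T^{1/4}\rceil$, $\lceil T^{1/7}\rceil$ and $\lceil T^{1/6}\rceil$ in (9), respectively, gives the three bounds. $\blacksquare$

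## H Proof of Theorem 5.2

Let
$$B=d^{3/2}\sqrt{T/\log T},\qquad\eta=\frac{16\log T}{d},\qquad\sigma^2=\frac14\sqrt{\frac{d}{T\log T}}.$$
Draw $\theta\sim\mathcal N(\frac12\mathbf 1,\sigma^2I)$. Put $Q=\sum_t\|x_t-\theta\|_2^2$ and $q=\mathbb EQ$. When $\theta\in\mathcal X$, the reward $f_\theta$ satisfies Assumptions 2–4, is $1$-strongly concave, and gives $R(T)=Q/2$.

Before round $t$, the posterior of $\theta$ is Gaussian with precision matrix
$$\sigma^{-2}I+\sum_{s<t}x_sx_s^\top\ \preceq\ V:=\sigma^{-2}I+\sum_{s\le T}x_sx_s^\top .$$
The conditional mean squared error of $x_t$ is at least the trace of the posterior covariance. Hence $q\ge T\,\mathbb E\operatorname{tr}V^{-1}$.

For each realization, let $v_1,\dots,v_n$ be an orthonormal basis of the range of the projection in Lemma 5.3, so that $n\ge d/2$. Then
$$\operatorname{tr}V^{-1}\ge\sum_{j}\frac1{v_j^\top Vv_j}\ge\frac{n^2}{n\sigma^{-2}+2\eta Q}\ge\frac{d/2}{\sigma^{-2}+4\eta Q/d}.$$
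By Jensen's inequality, $q\,(\sigma^{-2}+4\eta q/d)\ge Td/2$. So either $q\ge Td\sigma^2/4$ or $q^2\ge Td^2/(16\eta)$. Both give $q\ge B/16$.

It remains to discard the event $\theta\notin\mathcal X$. The condition on $T$ gives $1/(8\sigma^2)\ge5\log T$, so this event has probability at most $2dT^{-5}$. Also $Q\le T\big(d/2+2\|\theta-\frac12\mathbf 1\|_2^2\big)$ and $\sigma^2\le1/40$, so $(\mathbb EQ^2)^{1/2}\le Td$. By Cauchy–Schwarz, the event contributes at most $\sqrt2\,(d/T)^{3/2}\le0.002$ to $q$.

Since $B\ge40$,
$$\mathbb E\big[R(T)\,\mathbb 1\{\theta\in\mathcal X\}\big]\ge B/32-0.001\ge B/40 .$$
Hence some $\theta\in\mathcal X$ has expected regret at least $B/40$. $\blacksquare$

### H.1 Proof of Lemma 5.3

With $\eta$ and $Q$ as above, we need $\sum_t\|\Pi x_t\|_2^2\le2\eta Q$. If $\eta>1$, the projection onto $\theta^\perp$ works. So assume $\eta\le1$, which implies $d\ge16$.

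Split $\{1,\dots,T\}$ into maximal intervals on which both $\lfloor\log_{1+\eta}t\rfloor$ and $\lfloor\log_{1+\eta}(T+1-t)\rfloor$ are constant. The number of intervals is at most
$$1+2\log_{1+\eta}T\le1+\frac{4\log T}{\eta}\le\frac d2 .$$
Each interval $\{a,\dots,b\}$ satisfies $b-a\le\eta a$ and $b-a\le\eta(T+1-b)$.

Let $\Pi$ project onto the orthogonal complement of the span of the initial points $x_a$. Its rank is at least $d/2$. By monotonicity,
$$\sum_t\|\Pi x_t\|_2^2\le\sum_{\{a,\dots,b\}}(b-a)\,\|x_b-x_a\|_2^2 .$$

Let $P_t=\|(x_t-\theta)_+\|_2^2$ and $N_t=\|(\theta-x_t)_+\|_2^2$. Then $P_t$ is non-decreasing, $N_t$ is non-increasing, and $Q=\sum_t(P_t+N_t)$. Since $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$,
$$\|x_b-x_a\|_2^2\le2(P_b-P_a)+2(N_a-N_b).$$

Summation by parts gives
$$\sum_{\{a,\dots,b\}}(b-a)(N_a-N_b)\le\eta\sum_{t<T}t\,(N_t-N_{t+1})\le\eta\sum_tN_t$$
and
$$\sum_{\{a,\dots,b\}}(b-a)(P_b-P_a)\le\eta\sum_{t>1}(T+1-t)(P_t-P_{t-1})\le\eta\sum_tP_t .$$
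Combining the last four displays proves the lemma. $\blacksquare$

## I Proof of Theorem 5.4

Let
$$f_1(x)=-\frac1{11}\Big[\frac12\|x-\mathbf 1\|_2^2+\Big(x_1+2x_2-\frac32\Big)_+^2\Big],$$
and let $f_2$ be the same function with the two coordinates exchanged.

Both functions are continuously differentiable and piecewise quadratic, with Hessian eigenvalues in $[-1,-\frac1{11}]$. Their partial derivatives are at most $\frac7{11}$ in absolute value on $\mathcal X$. Their global maximizers are $(\frac8{11},\frac5{11})$ and $(\frac5{11},\frac8{11})$, respectively.

The two functions agree on the square $[0,\frac12]^2$. So the actions up to and including the first one outside this square have the same law under both rewards. Let $A$ be the event that the learner never leaves the square, or that its first action outside has second coordinate above $\frac12$.

- On $A$, by (1), every action is at distance at least $\frac1{22}$ from the maximizer of $f_1$.
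- On $A^c$, the first action outside the square has first coordinate above $\frac12$. So every action is at distance at least $\frac1{22}$ from the maximizer of $f_2$.

By strong concavity, each such round costs at least $22^{-3}$. One of the two events has probability at least $\frac12$, so the expected regret is at least $T/(2\cdot22^3)$ on one of the two rewards. $\blacksquare$
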